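\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\BB}{\mathcal B}
\newcommand{\CC}{\mathcal C}
\newcommand{\KK}{\mathcal K}
\newcommand{\UU}{\mathcal U}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Core}{\mathrm{Core}}
\newcommand{\QEDA}{\hfill$\blacksquare$}

\begin{document}
\title{Truthful Core-Selecting Mechanisms in Repeated Electricity Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Core-selecting mechanisms limit collusion and shill bidding in electricity markets, but in general they are not truthful. We show that truthfulness can be recovered when the market is repeated, while the payments of every round remain in the core of that round. Costs and constraints may be nonconvex. Our main result makes truthful bidding an exact equilibrium after every history. It assumes i.i.d.\ rounds with a known prior, finitely parametrized costs and bids, patient bidders with small market power, and nondegeneracy conditions that include correlation between each cost and the rest of the market. For a regular class of markets in which bidders are sometimes priced out, neither patience nor correlation suffices alone. For i.i.d.\ rounds, we then determine the least incentive to deviate that any core-selecting mechanism can leave to patient bidders and, under independence, to cartels. In a smooth single-node exchange with $n$ independent bidders, the largest cartels that can be deterred have size of order $\sqrt{n\log n}$. Finally, for markets with limited complementarities and sufficiently unpredictable prices, we give a prior-free mechanism whose gains from misreporting and shill bidding are exponentially small in the effective horizon.
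\end{abstract}

\section{Introduction}

An electricity market operator computes the dispatch from bids. The dispatch is efficient if the bids are the true costs, and whether they are depends on the payment rule. Locational marginal pricing (LMP) is truthful only for price-takers. The Vickrey-Clarke-Groves (VCG) mechanism is truthful for every bidder, but it rewards shill bidding and collusion among losers~\cite{AM}, and it can run a deficit in an exchange~\cite{MS}.

Core-selecting mechanisms~\cite{DM,KSWK} address these defects. Karaca and Kamgarpour~\cite{KK} showed that they exist in nonconvex electricity markets, that they are the mechanisms supported by a competitive equilibrium in possibly nonlinear prices, and that they are budget-balanced. The property that remains missing is truthfulness. A fully informed bidder can always raise its utility to the VCG level, and the maximum payment core-selecting (MPCS) mechanism of~\cite{KK} minimizes the sum of these gains. Uncertainty about the rivals does not remove the conflict. Goeree and Lien~\cite{GL} proved, for auctions with independent values, that equilibrium outcomes cannot always be in the core unless the VCG outcomes are. Related work computes the distorted equilibria of particular rules~\cite{AB}, or obtains truthfulness by imposing core constraints only in expectation~\cite{GKS}.

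These results concern a single auction, whereas an electricity market is cleared every day or every hour. The core usually contains many payment vectors, and the operator can let past bids decide which one is used. This paper asks how much truthfulness that freedom buys. We relax nothing within a round: the dispatch is optimal for the bids, the payments lie in the core, and no deposit or membership fee is collected outside the auction.

We make four contributions. First, we construct an exactly truthful core-selecting mechanism (Theorem~\ref{thm:exact}). It needs i.i.d.\ rounds, a known prior, parametrized bids, patient bidders with small market power, and nondegenerate correlation. Second, for one-parameter costs that are sometimes out of the money, we show that this is impossible without correlation, and also impossible without patience when the correlation is smooth (Theorem~\ref{thm:imp}). The latter statement carries the impossibility of~\cite{GL} over to correlated costs. Third, for i.i.d.\ rounds we compute the limiting minimal gain from deviating, for single bidders under any correlation and for cartels under independence (Theorem~\ref{thm:thr}). In a smooth single-node exchange, this gives a threshold of order $\sqrt{n\log n}$ for the cartel size (Theorem~\ref{thm:cartel}). Fourth, when complementarities are limited and prices are hard to forecast, we give an explicit mechanism that needs no prior and also deters shill bidding, up to an exponentially small gain (Theorem~\ref{thm:free}).

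Our tools have a long history. Promised utilities come from repeated games~\cite{APS,FLM}, and Athey and Miller~\cite{AMi} applied them to repeated bilateral trade. Bets on correlated information are due to Cr\'emer and McLean~\cite{CM}, see also~\cite{MR}, and they have been combined with continuation payoffs in~\cite{Aoy,HTV}. Linked decisions and running accounts appear in~\cite{JS,MPTZ,GBI}, and rates of convergence for allocation without money are studied in~\cite{BJ}. The transfers we use against cartels are those of~\cite{Saf,CLRT}, and making new identities pay their dues is an idea of~\cite{FR}. To our knowledge, none of these works confines each round to the core. That constraint bounds every payment from both sides, and the two bounds coincide when a bidder loses.

Section~\ref{sec:frame} sets up the repeated market. Section~\ref{sec:main} states the results, and Section~\ref{sec:ex} works out two examples. The proofs are in the appendix.

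\section{Mechanism Framework}\label{sec:frame}

\subsection{A single round}

We use the exchange model of~\cite{KK}, with bidders $L=\{1,\dots,n\}$ and $t$ types of fungible supply. Bidder $l$ has a cost $c_l:\R^t\to\R\cup\{\infty\}$ with $c_l(0)=0$. It submits a bid $b_l$ with $b_l(0)=0$ from an admissible class that contains all its possible costs. Network constraints and second stage costs are collected in a function $d:\R^t\to\R\cup\{\infty\}$ of the total supply. For a bid profile $\BB$ and $S\subseteq L$, let
\[
J(\BB_S)=\min_x\ \sum_{l\in S}b_l(x_l)+d\Big(\sum_{l\in S}x_l\Big).
\]
No convexity is imposed. We assume that the minima are attained, that the dispatch $x^*$ is a measurable minimizer for $S=L$, and that all values $J(\BB_S)$ lie in a fixed interval of length $M$. The truthful profile is $\CC$. We write $u(K)=\sum_{l\in K}u_l$, $a_+=\max\{a,0\}$ and $a_-=(-a)_+$.

The marginal contribution of $K\subseteq L$ is $f_K(\BB)=J(\BB_{-K})-J(\BB)$. It lies in $[0,M]$ and is nondecreasing in $K$. Bidder $l$ is paid $b_l(x_l^*)+u_l$, where $u_l$ is its \emph{revealed utility}. The VCG mechanism sets $u_l=f_l$ and pay-as-bid sets $u_l=0$. After eliminating the operator's utility, the core of~\cite{KK} is
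\[
\Core(\BB)=\{u\in\R^n_+\mid u(K)\le f_K(\BB)\ \text{for all }K\subseteq L\}.
\]
It is convex, and lowering coordinates within $\R^n_+$ preserves membership. A \emph{core-selecting rule} is a measurable choice $w(\BB,d)\in\Core(\BB)$. Examples are pay-as-bid, MPCS and, in convex markets, LMP~\cite{KK}. If $d(0)=0$, the constraint for $K=L$ is budget-balance.

A cartel $K$ may redistribute production among its members, so its cost is
\[
c_K(x)=\min\Big\{\sum_{l\in K}c_l(x_l)\ \Big|\ \sum_{l\in K}x_l=x\Big\}.
\]
Define the merged bid $b_K$ in the same way, and let $x_K^*=\sum_{l\in K}x_l^*$. The utility of $K$ is $y_K+u(K)$, where $y_K=b_K(x^*_K)-c_K(x_K^*)$ is its \emph{markup}. Truthful bids have zero markup.

Let $V(x)$ be the reduction in the optimal cost of the operator and the other bidders when $K$ supplies $x$. Then $x_K^*$ maximizes $V-b_K$, and the maximum is $f_K(\BB)$. Hence
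\begin{equation}\label{eq:vcg}
y_K+f_K(\BB)=V(x_K^*)-c_K(x_K^*)\le f_K(\CC_K,\BB_{-K}).
\end{equation}
For a single bidder, this is the truthfulness of VCG. We call the slack in~\eqref{eq:vcg} the \emph{VCG loss} of the bid.

\subsection{The repeated market}

In each round $s=0,1,\dots$, the bidders privately observe their costs, possibly with further signals, and bid. Then $d$ is revealed and the market is cleared. Except in Section~\ref{sec:free}, the rounds are i.i.d.\ with a known distribution. Within a round, the observations and $d$ may be correlated. Expectations of $f$ and $w$ refer to truthful bids unless stated otherwise.

A \emph{core-selecting mechanism} uses the dispatch $x^*$ and some $u\in\Core(\BB)$ in every round. The choice of $u$ may depend on the bids and the functions $d$ of earlier rounds. Utilities of round $s$ are weighted by $(1-\delta)\delta^s$, where $\delta\in[0,1)$ is a known discount factor.

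The \emph{regret} $\rho_K$ is the supremum of the expected discounted utility that $K$ can gain over truthful bidding while the others are truthful. The members of $K$ may pool their observations and use the whole past. A mechanism is \emph{truthful} if $\rho_l=0$ for every $l$.

\section{Truthful Core-Selecting Mechanisms}\label{sec:main}

\subsection{Exact truthfulness via correlation and patience}

In this subsection, bidder $l$ observes only a parameter $\theta_l\in\Theta_l\subseteq\R^m$ that determines its cost, and it bids by reporting some $r\in\Theta_l$. We write $z=(\theta_{-l},d)$ for the rest of the market and $f_l(r,z)$ for the revealed VCG utility.

\begin{assumption}\label{as:1}
There is $\kappa\ge1$ such that each $\Theta_l$ contains a closed ball $I_l$ of radius $1/\kappa$ with the following properties.
\begin{enumerate}
\item[(a)] We have $f_l\le\kappa$, and $\theta_l$ lies in the concentric ball of half the radius with probability at least $1/\kappa$.
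\item[(b)] If $\theta\in I_l$ or $r\in I_l$, the expected VCG loss of reporting $r$, given $\theta_l=\theta$, is at least $|\theta-r|^2/\kappa$.
\item[(c)] There are events $Z_0,\dots,Z_m$, determined by $z$, on which $f_l(r,z)\ge1/\kappa$ for all $r\in I_l$. Their probabilities $P(\theta)=(\Pr[Z_i\mid\theta_l=\theta])_{i=0}^m$ satisfy, for $r\in I_l$ and $\theta\in\Theta_l$,
\[
|P(\theta)-P(r)-DP(r)(\theta-r)|\le\kappa|\theta-r|^2,\qquad \big\|[\,P(r)\ \ DP(r)\,]^{-1}\big\|\le\kappa .
\]
\end{enumerate}
\end{assumption}

Thus, in some range of costs, the bidder can be profitable, its dispatch responds to its report, and its cost is informative about the rest of the market. Outside this range it may lose with certainty. Condition (c) is a local rank condition in the spirit of~\cite{CM}, and it fails under independence.

\begin{theorem}\label{thm:exact}
For all $\kappa$ and $m$, there are $h_0>0$ and $\delta_0<1$ with the following property. Let the rounds be i.i.d.\ and let Assumption~\ref{as:1} hold. Let $w$ be a core-selecting rule such that, for all $l$, $r$ and $z$,
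\[
f_l(r,z)-w_l(r,z)\le h_l(z),\qquad\text{where } 0\le h_l\le\kappa\ \text{ and }\ \E h_l\le h_0 .
\]
Then, for every $\delta\in[\delta_0,1)$, there is a core-selecting mechanism in which truthful bidding is a best response to truthful bidding, after every history and for every current cost. In each round $u_l\in\{0,w_l\}$, and the expected discounted utility of bidder $l$ is $\E[f_l-h_l]$.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. The difference $f_l-w_l$ is the measure of market power used in~\cite[Lemma~2]{KK}. Once it is below a threshold that does not depend on $n$, the incentive to misreport can be removed entirely. If $w$ is LMP, no payment exceeds the LMP payment. The operator then collects at least the congestion rent in every round, and can honor the transmission rights of~\cite{Hog}.

The construction separates the two sides of the core. One truthful scheme respects the upper bounds but may be negative. A second truthful scheme is nonnegative but may exceed the upper bounds. Correlation allows the second to pay less than the first on average. The operator tracks a mixture of the two, and each scheme takes over at the end of the state space where its one-sided bound is needed.

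The market power condition holds in thick networks even if the bids are nonconvex. We say that a market has \emph{complementarity at most $h$} if
\begin{equation}\label{eq:comp}
\sum_{l\in K}f_l(\BB)\le f_K(\BB)+(|K|-1)h\qquad\text{for all $\BB$, $d$ and nonempty $K$.}
\end{equation}
In that case $w_l=(f_l-h)_+$ is a core-selecting rule, as one sees by applying~\eqref{eq:comp} to the members of $K$ with $f_l>h$.

\begin{proposition}\label{prop:thick}
Let $d:\R^t\to\R$ be convex with a $\beta$-Lipschitz gradient. Let the bids be lower semicontinuous, with domains in the ball of radius $q$. For any number of bidders, the complementarity is at most $h=2(t+1)\beta q^2$.
\end{proposition}

Appendix~\ref{app:thick} gives the proof, a Shapley-Folkman argument in the tradition of~\cite{Sta}. The hypothesis covers DC power flow with arbitrary line limits and elastic load at every node. There $d(x)=\min_{x'\in F}\sum_iD_i(x_i-x'_i)$, where $F$ is the polytope of feasible net injections and the convex disutilities $D_i$ have $\beta$-Lipschitz derivatives. Replicating the load $N$ times divides $\beta$ by $N$.

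We next show that Theorem~\ref{thm:exact} needs both of its ingredients.

\begin{assumption}\label{as:2}
For each $l$, the cost is $c_l^\circ+\theta_lk_l$, where $c^\circ_l$ and $k_l$ are fixed, $k_l$ is bounded, and $\theta_l$ has support $[0,1]$. There is $\bar\theta<1$ such that $x_l^*=0$ whenever $\theta_l\ge\bar\theta$. The law of $(\theta_l,z)$ has a positive density with respect to the product of its marginals, whose logarithm is $\Lambda$-Lipschitz in $\theta_l$. Finally, the truthful VCG utilities lie outside the core with positive probability.
\end{assumption}

\begin{theorem}\label{thm:imp}
Let the rounds be i.i.d.\ and let Assumption~\ref{as:2} hold. There are positive constants $\delta_1,c,C$, depending on the market, such that every core-selecting mechanism satisfies the following.
\begin{enumerate}
\item[(i)] If $\delta\le\delta_1$, then $\max_l\rho_l\ge c$.
\item[(ii)] If $\Lambda=0$, that is, if the costs and $d$ are independent, then $\max_l\rho_l\ge e^{-C/(1-\delta)}$ for every $\delta<1$.
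\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:imp}. The case $\delta=0$ is a single auction. There, bets on smoothly correlated information cannot make a core-selecting rule truthful.

\subsection{The least regret of bidders and cartels}

We now drop Assumptions~\ref{as:1} and~\ref{as:2}. Let $\KK$ be a nonempty family of potential cartels. They may overlap, and the operator does not know which one has formed.

The \emph{pay-as-bid profit} $R_K$ is the supremum of $\E y_K$ in one round, over all rules that map the observations of $K$ to admissible bids, when the others are truthful. The \emph{expected core} and the \emph{margin} are
\[
\UU=\{\E w\mid w\text{ is a core-selecting rule}\},\qquad \mu=\sup_{\bar u\in\UU}\ \min_{K\in\KK}\ \big(\bar u(K)-R_K\big).
\]

\begin{theorem}\label{thm:thr}
Let the rounds be i.i.d. Suppose that either $\KK$ contains only single bidders, or the observations of the bidders and $d$ are mutually independent.
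\begin{enumerate}
\item[(i)] For every $\delta$ and every core-selecting mechanism, there is $\bar u\in\UU$ with $\rho_K\ge R_K-\bar u(K)$ for all $K$.
\item[(ii)] For every $\bar u\in\UU$ and $\epsilon>0$, there is $c>0$ such that, for all $\delta$ close enough to one, some core-selecting mechanism has
\[
\rho_K\le\big(R_K-\bar u(K)+\epsilon\big)_++e^{-c/(1-\delta)}\qquad\text{for all }K\in\KK .
\]
\end{enumerate}
Consequently, the infimum of $\max_{K\in\KK}\rho_K$ over core-selecting mechanisms tends to $(-\mu)_+$ as $\delta\to1$. If $\mu>0$, it is exponentially small in $1/(1-\delta)$.
\end{theorem}

The proof is in Appendix~\ref{app:thr}. Theorem~\ref{thm:imp}(ii) shows that, in the markets it covers, the decay for single bidders is never faster than exponential.

With complete information and unrestricted bids, $R_l=\E f_l$, and the relevant quantity is the distance from VCG to the core, as in~\cite{KK}. Under uncertainty, the VCG utility is replaced by the smaller pay-as-bid profit, which can lie inside the expected core. Note that the guarantee in (ii) is ex ante. The mechanism reverts to pay-as-bid after an event whose discounted probability under truthful play is exponentially small, and we claim no incentives after that event.

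No mechanism can be expected to stop all bidders from colluding~\cite{KK}. The next result determines how many can be stopped. Consider a single-node exchange, where $t=1$ and $d$ imposes $\sum_lx_l=0$. The costs are independent and each bidder observes only its own. They are twice continuously differentiable on $\R$, with supply functions $S_l=(c_l')^{-1}$, and
\begin{equation}\label{eq:smooth}
1/\kappa\le c_l''\le\kappa,\qquad |c_l'(0)|\le\kappa,\qquad \operatorname{Var}S_l(p)\ge1/\kappa\ \text{ for }|p|\le\kappa .
\end{equation}
The admissible bids are all lower semicontinuous $b$ with $b(0)=0$ and $b(x)\ge x^2/(2\kappa n)-\kappa|x|$. They need not be convex.

\begin{theorem}\label{thm:cartel}
In this exchange, let $\KK$ consist of all nonempty sets of at most $k$ bidders. There are $c_1,c_2,n_0>0$, depending only on $\kappa$, such that the following hold for $n\ge n_0$.
\begin{enumerate}
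\item[(i)] If $k\le c_1\sqrt{n\log n}$, then $\mu>0$.
\item[(ii)] If $k\ge c_2\sqrt{n\log n}$ and at least $n/\kappa$ bidders have $\E x_l^*\ge1/\kappa$, then $\mu<0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:cartel}. A cartel of $k$ sellers has market power of order $k^2/n$. Under pay-as-bid, it forgoes an amount of order $k\sqrt{\log n/n}$ because it cannot foresee the price. The threshold is where these meet. Part (i) covers cartels of winners, which the coalition-proofness of~\cite{KK} does not address.

\subsection{A prior-free mechanism that deters shill bidding}\label{sec:free}

We finally allow the costs and $d$ to follow an arbitrary random process, and we allow a bidder to open finitely many new identities in any round. Suppose that~\eqref{eq:comp} holds for any number of identities. Fix $\gamma>0$ and $\delta\in(0,1)$, and let $H=\gamma/(1-\delta)$.

The operator keeps a notional balance $A_k\in[0,H]$ for each identity $k$. It starts at $H$ for the original identity of each bidder, and at $0$ for any other identity. In each round, the revealed utility and the next balance are given by
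\begin{equation}\label{eq:ledger}
Y_k=(A_k+f_k-h-\gamma)_+,\qquad u_k=(Y_k-\delta H)_+,\qquad A_k'=\min\{Y_k/\delta,\,H\}.
\end{equation}
An identity that does not bid has $f_k=0$. Since $u_k\le(f_k-h)_+$, this mechanism is core-selecting.

\begin{theorem}\label{thm:free}
Fix a bidder whose actions do not affect the process of its own costs, the other bids and $d$. Let $v_s\in[0,M]$ be its truthful VCG utility in round $s$. Suppose that, under any of its strategies, its total markup $y_s$ satisfies
\begin{equation}\label{eq:unpred}
\E\big[v_s-(y_s)_+\ \big|\ \text{rounds before }s\big]\ge h+2\gamma\qquad\text{for all }s.
\end{equation}
Let $\alpha=2\gamma/((h+2\gamma)M)$. Under~\eqref{eq:ledger}, starting from one identity with balance $A$, its regret over all misreports and shill bids is at most
\[
\alpha^{-1}\big[(1-\delta)e^{-\alpha A}+e^{-\alpha H}\big].
\]
For the initial balance $A=H$, this is at most $2\alpha^{-1}e^{-\alpha\gamma/(1-\delta)}$.
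\end{theorem}

The proof is in Appendix~\ref{app:free}. Here $M$ needs to bound only $v_s$. A static core-selecting rule caps a shill bidder at its VCG utility, whereas Theorem~\ref{thm:free} compares it with what it actually earns by bidding truthfully. Condition~\eqref{eq:unpred} says that the bidder cannot forecast well enough to capture almost all of its VCG utility through markups. It follows from price uncertainty, as we also show in Appendix~\ref{app:free}.

\begin{proposition}\label{prop:unpred}
In the setting of Proposition~\ref{prop:thick}, consider a generator that offers one type of supply and has a nonnegative cost with domain in $[0,q]$. Let $\lambda\in[-P,P]$ be the price of that supply in the convexified market without the generator. Suppose that, given the past and the generator's information when it bids, $\lambda$ has a density bounded by $1/\sigma$. Let $\pi_s$ be its price-taking profit at the conditional median of $\lambda$. If $\sigma\,\E[\pi_s\mid\text{rounds before }s]\ge200Ph$ for all $s$, then~\eqref{eq:unpred} holds with $\gamma=h$.
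\end{proposition}

\section{Examples}\label{sec:ex}

\subsection{A two-sided market with start-up costs}

Consider $N$ sellers with $x\in[0,3]$ and $N$ buyers with $x\in[-3,0]$. For $x\ne0$, their costs are
\[
\tfrac1{100}+4\theta_l x+\tfrac12x^2\qquad\text{and}\qquad\tfrac1{100}+4(\theta_l-1)|x|+\tfrac12x^2,
\]
respectively. The operator sells the net supply $X$ to a neighboring system, with $d(X)=-aX+\beta X^2/2$ and $\beta=1/(8N)$. The external price $a$ is $3/2$ or $5/2$ with equal probability. Given $a$, the parameters are i.i.d.\ on $[0,1]$, with density $1+\varepsilon(2\theta-1)$ in the first case and $1-\varepsilon(2\theta-1)$ in the second, where $0\le\varepsilon<1$. We verify the assumptions for a seller; buyers are symmetric.

The marginal price $a-\beta X$ always lies in $[9/8,23/8]$. A seller with $\theta_l\ge3/4$ is therefore idle. A seller with $\theta_l\le1/8$ has $f_l\ge25/128-1/100$ and $0<x_l^*<3$. Also $f_l\le9$. Suppose that one seller $i$ and one buyer $j$ have parameters below $1/8$ and all others have parameters above $3/4$. Combining their stand-alone dispatches saves the extra amount $\beta|x_ix_j|>0$, so $f_i+f_j>f_{\{i,j\}}$. Thus Assumption~\ref{as:2} holds.

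For Assumption~\ref{as:1}, let $\varepsilon>0$ and $I_l=[1/32,3/32]$. Let $Z_0,Z_1$ be the two values of $a$. Then $P$ is affine and the determinant in (c) has absolute value $\varepsilon$.

It remains to check (b). For a report $r\le1/8$, the first-order condition is $(1+\beta)x_l=a-\beta X_{-l}-4r$. Comparing optimal dispatches shows that $x_l$ is nonincreasing in $r$, and that the optimal supply $X_{-l}$ of the others is nonincreasing in $x_l$. Two such reports cannot give the same $x_l$, since the same $X_{-l}$ would then be optimal for both. Hence $x_l(r)$ decreases at rate at least $3$ on $[0,1/8]$. By the envelope theorem, the VCG loss is $4\int_\theta^r(x_l(r')-x_l(r))\,dr'$. If $\theta$ or $r$ is in $I_l$, at least $1/32$ of the segment between them lies in $[0,1/8]$. The loss is then at least $6(|\theta-r|/32)^2$.

So $\kappa$ depends only on $\varepsilon$, while Proposition~\ref{prop:thick} gives $h=9/(2N)$. For every $\varepsilon>0$, an exactly truthful core-selecting mechanism exists once $N$ and $\delta$ are large enough. For each $N$, none exists if $\varepsilon=0$ or if $\delta$ is small.

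\subsection{One seller and one buyer}

Theorem~\ref{thm:thr} does not need a large market. Let one unit be traded through linear bids with prices in $[0,1]$. The seller's cost is $\theta_1$ and the buyer's value is $1-\theta_2$, where the $\theta_l$ are independent with $\Pr[\theta_l\le r]=r^a$ on $[0,1]$ for some $a>0$. The core is $u\ge0$, $u_1+u_2\le(1-\theta_1-\theta_2)_+$.

Given $\theta_1$, the expected surplus is $(1-\theta_1)^{a+1}/(a+1)$. The seller's pay-as-bid profit, $\max_p(p-\theta_1)(1-p)^a$, is the fraction $(a/(a+1))^a$ of it. By symmetry, the margin for single bidders is
\[
\mu=\Big[\frac12-\Big(\frac a{a+1}\Big)^a\Big]\,\E(1-\theta_1-\theta_2)_+ .
\]
The regret can be made exponentially small if $a>1$, and it stays bounded away from zero if $a<1$. The uniform distribution lies exactly at the threshold.

\section{Conclusion}

We showed that the choice of a point in the core can itself supply incentives when an electricity market is repeated. With i.i.d.\ rounds, parametrized bids, small market power, patience and nondegenerate correlation, it yields exact truthfulness. For general i.i.d.\ markets, the attainable regret is decided by comparing pay-as-bid profits with the expected core. Under independence, the same comparison applies to cartels.

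The exact mechanism and the mechanism against cartels use the prior, while the prior-free mechanism is approximate and protects against a single owner. It remains open whether these guarantees can be combined, and whether they extend to rounds that are physically coupled by storage or ramping.

\appendix

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Fix a bidder and drop the index $l$. Call a function $g(r,z)$ a \emph{truthful scheme} if, for every $\theta$, the report $r=\theta$ maximizes $\E[y+g(r,z)\mid\theta]$. Convex combinations of truthful schemes are truthful.

\emph{The upper scheme.} Let $g^+=f-h(z)$. It is truthful by~\eqref{eq:vcg}, and $g^+\le w$.

\emph{The lower scheme.} Let $\chi:\R^m\to[0,1]$ be smooth, supported in $I$, and equal to one on the ball of half the radius. Its first two derivatives can be bounded in terms of $\kappa$ and $m$. For $r\in I$, define $\omega(r)\in\R^{m+1}$ by
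\[
\omega(r)^\top[\,P(r)\ \ DP(r)\,]=\big(\chi(r),\ \nabla\chi(r)^\top\big).
\]
Set $\omega(r)=0$ outside $I$, and let $\psi(r,z)=\sum_i\omega_i(r)\mathbf 1_{Z_i}(z)$. By (c),
\[
\E[\psi(r,z)\mid\theta]=\omega(r)^\top P(\theta)=\chi(r)+\nabla\chi(r)^\top(\theta-r)+O(|\theta-r|^2).
\]
This also holds for $r\notin I$, where $\omega$, $\chi$ and $\nabla\chi$ vanish. By Taylor's theorem, there is $C=C(\kappa,m)$ with
\begin{equation}\label{eq:bet}
|\psi|\le C,\qquad \big|\E[\psi(r,z)\mid\theta]-\chi(\theta)\big|\le C|\theta-r|^2 .
\end{equation}
Let $\eta=1/(\kappa C)$ and $g^-=f-\eta\psi$. Wherever $\psi\neq0$ we have $f\ge1/\kappa$, so $g^-\ge0$.

The scheme $g^-$ is truthful. If neither $\theta$ nor $r$ is in $I$, then $\psi$ vanishes for both reports. Otherwise, by~\eqref{eq:bet}, reporting $r$ lowers the expectation of $\eta\psi$ by at most $|\theta-r|^2/\kappa$. By (b), this does not exceed the expected VCG loss.

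Set $h_0=\eta/(2\kappa)$. By (a) and~\eqref{eq:bet},
\[
\Delta:=\E g^+-\E g^-=\eta\,\E\chi(\theta)-\E h\ge h_0 .
\]

\emph{The mechanism.} The bidder has a state $a\in[0,1]$, initially $a=1$. In each round, set
\[
g=ag^++(1-a)g^-,\qquad u=\begin{cases}w,&a\ge1/2,\\0,&a<1/2,\end{cases}\qquad a'=a+\frac{1-\delta}{\delta\Delta}\,(g-u).
\]
Since $0\le u_l\le w_l$ for every bidder, the payments are in the core.

We check that $a'\in[0,1]$ for all reports. We have $|g^\pm-u|\le G:=2\kappa+1$. Choose $\delta_0$ so that $(1-\delta)G/(\delta h_0)\le1/2$ for $\delta\ge\delta_0$. Then $|a'-a|\le1/2$.
\begin{itemize}
\item If $a\ge1/2$, then $g^+\le u$ gives $g-u\le(1-a)G$. Hence $0\le a'\le a+(1-a)/2\le1$.
\item If $a<1/2$, then $g^-\ge0=u$ gives $g-u\ge-aG$. Hence $a/2\le a'\le1$.
\end{itemize}

\emph{Incentives.} Let $U(a)=\E g^-+a\Delta$, the truthful mean of $g$. For all reports,
\[
(1-\delta)(y+u)+\delta U(a')=(1-\delta)(y+g)+\delta U(a).
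\]
Since $g$ is a truthful scheme, the true report maximizes the conditional mean of the right side given $\theta$. Its unconditional mean is then $U(a)$. Iterate this identity and use that $U$ is bounded. From state $a$, every strategy earns at most $U(a)$, and truthful bidding earns exactly $U(a)$. The identity then gives optimality for every current $\theta$ as well. Finally, $U(1)=\E[f-h]$. \QEDA

\section{Proof of Proposition~\ref{prop:thick}}\label{app:thick}

In the convexified market, each $x_l$ is a random point of the domain of $b_l$, and we minimize $\sum_l\E b_l(x_l)+d(\sum_l\E x_l)$. A minimizer exists by weak compactness. Let $\bar X=\sum_l\E x_l$ at the minimizer, and define the price $\lambda=-\nabla d(\bar X)$.

By first-order optimality, $x_l$ is supported on the set $T_l$ of maximizers of $\lambda^\top x-b_l(x)$. Denote the maximum by $\pi_l$. The Shapley-Folkman lemma~\cite{Sta} writes $\bar X=\sum_l\bar x_l$ with $\bar x_l\in\operatorname{conv}T_l$, where $\bar x_l\in T_l$ for all but at most $t$ indices. Choose independent random $x_l\in T_l$ with means $\bar x_l$, at most $t$ of them nonconstant. Their total variance is at most $tq^2$.

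With $Q=-d(\bar X)-\lambda^\top\bar X$, convexity and smoothness give
\[
Q+\lambda^\top X-\tfrac\beta2|X-\bar X|^2\le-d(X)\le Q+\lambda^\top X .
\]
The upper bound implies $-J(\BB_S)\le Q+\pi(S)$ for every $S$. Let $e=(t+1)\beta q^2/2=h/4$. Applying the lower bound to the random dispatch gives $-J(\BB_S)\ge Q+\pi(S)-e$ for $S=L$ and for $S=L\setminus\{l\}$.

Therefore $f_l\le\pi_l+e$ and $f_K\ge\pi(K)-e$. For $|K|\ge2$, this yields
\[
\sum_{l\in K}f_l-f_K\le(|K|+1)e\le(|K|-1)h .
\]
The case $|K|=1$ is trivial. \QEDA

\medskip
The same two bounds apply when an outside supply $x$ with $|x|\le q$ is added. They show that its value $V(x)$ to the market satisfies
\begin{equation}\label{eq:lin}
|V(x)-\lambda^\top x|\le e .
\end{equation}

\section{Proof of Theorem~\ref{thm:imp}}\label{app:imp}

Call $f_l-u_l\in[0,M]$ the \emph{fee} of bidder $l$. By assumption,
\[
\Gamma=\E\min_{u\in\Core(\CC)}\sum_l(f_l-u_l)>0 .
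\]
Fix a mechanism, let $\rho=\max_l\rho_l$, and choose a bidder $l$ whose expected discounted fee under truthful play is at least $\Gamma/n$.

Divide $[0,1]$ into consecutive intervals $T_1,\dots,T_N$ of length $1/N\le1-\bar\theta$. Let $p>0$ be the least probability of any of them, over all bidders. Let $\E_s$ denote expectation under truthful play, conditioned on $\theta_l\in T_N$ in all rounds before $s$.

Given the history before round $s$, let $G(r,z)\in[0,M]$ be the expected discounted fee from round $s$ on, when $l$ reports $r$ now and is truthful afterwards. Put
\[
\Phi_s=\E_sG(\theta_l,z),\qquad G_j=\E_s[G(\theta_l,z)\mid\theta_l\in T_j].
\]
Then $\Phi_s$ is an average of the $G_j$, and $\Phi_0\ge\Gamma/n$. An idle bidder has $f_l=u_l=0$, so $G_N=\delta\Phi_{s+1}$.

For $j<N$, consider a deviation in round $s$ only. If $\theta_l$ was in $T_N$ in all earlier rounds and is now in $T_j$, the bidder reports a fresh draw $r$ from its marginal distribution conditioned on $T_{j+1}$. This happens with probability at least $p^{s+1}$.

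We have $|\theta_l-r|\le2/N$. So the conditional law of $(r,z)$ is at most $e^{2\Lambda/N}$ times the law of $(\theta_l,z)$ given $\theta_l\in T_{j+1}$. Since $G\ge0$, the conditional expected fee is at most $e^{2\Lambda/N}G_{j+1}$. Let $\ell_j$ be the conditional expected VCG loss. The deviation gains at most $\rho$, so
\begin{equation}\label{eq:step}
G_j\le e^{2\Lambda/N}G_{j+1}+(1-\delta)\ell_j+\rho\,\delta^{-s}p^{-s-1}.
\end{equation}

To bound $\ell_j$, write $Q(r,z)=k_l(x_l^*(r,z))$. The VCG losses of $\theta$ reporting $r$ and of $r$ reporting $\theta$ are nonnegative, and their sum is $(r-\theta)(Q(\theta,z)-Q(r,z))$. Hence $Q$ is nonincreasing in its first argument. The density in Assumption~\ref{as:2} is at most $e^\Lambda$, so
\[
\ell_j\le\frac{2e^\Lambda}{N}\,\E\Big[Q\Big(\frac{j-1}N,z\Big)-Q\Big(\frac{j+1}N,z\Big)\Big].
\]
These bounds telescope to $\sum_j\ell_j\le C_1/N$, where $C_1=8e^\Lambda\max_l\sup|k_l|$. Iterating~\eqref{eq:step} over $j$ and averaging gives
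\begin{equation}\label{eq:rec}
\Phi_s\le e^{2\Lambda}\big[\delta\Phi_{s+1}+(1-\delta)C_1/N+N\rho\,\delta^{-s}p^{-s-1}\big].
\end{equation}
Fix $N$ so large that $e^{2\Lambda}C_1/N\le\Gamma/(3n)$.

For (i), take $s=0$ and any $\delta$ with $e^{2\Lambda}\delta M\le\Gamma/(3n)$. Then $\rho\ge e^{-2\Lambda}p\Gamma/(3nN)$.

For (ii), we may assume $\delta>0$ by (i). With $\Lambda=0$, multiply~\eqref{eq:rec} by $\delta^s$ and sum over $s<T$ to obtain
\[
\Gamma/n\le\delta^TM+\Gamma/(3n)+NT\rho\,p^{-T}.
\]
Choose $T=\lceil\log(3nM/\Gamma)/(1-\delta)\rceil$. Then $\rho\ge\Gamma p^T/(3nNT)\ge e^{-C/(1-\delta)}$ for a suitable $C$. \QEDA

\section{Proof of Theorem~\ref{thm:thr}}\label{app:thr}

(i) Under truthful play, the history is independent of the current round. Averaging $u$ over histories and rounds gives a core-selecting rule, because the core is convex. So the vector $\bar u$ of truthful discounted utilities lies in $\UU$. Since $u\ge0$, a cartel that repeats a nearly optimal pay-as-bid strategy earns at least $R_K$, up to an arbitrarily small error.

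(ii) \emph{Scores.} We first construct functions $m_l(\BB,d)$ with $|m_l|\le M$ and truthful mean zero, such that
\begin{equation}\label{eq:score}
\E[y_K+m(K)]\le0
\end{equation}
for every $K\in\KK$ and every bidding rule of $K$. For single bidders, take $m_l=f_l(\BB)-\E f_l(\CC)$ and use~\eqref{eq:vcg}.

Under independence, we follow~\cite{Saf,CLRT}. Let $W_l(b_1,\dots,b_l)$ be the mean of $-J$ when the first $l$ bids are fixed and the remaining costs and $d$ are drawn from the prior. Set $m_l=W_l-W_{l-1}$. A truthful bidder $j\notin K$ has $\E m_j=0$, since its cost is independent of the other bids. Hence
\[
\E m(K)=\E m(L)=\E[J(\CC)-J(\BB)]=\E[f_K(\BB)-f_K(\CC)],
\]
and~\eqref{eq:score} follows from~\eqref{eq:vcg}.

Call $l$ \emph{null} if $\E f_l=0$. In both constructions, a null bidder has $m_l=0$ almost surely under truthful play.

\emph{The mechanism.} Let $\bar u=\E w^0$ and $\epsilon'=\min\{1/2,\epsilon/(4M)\}$. The vector $(f_l/n)_l$ is in the core, so $w_l=(1-\epsilon')w^0_l+\epsilon'f_l/n$ is a core-selecting rule. Set the targets $a=(1-\epsilon')\E w$. Then $a(K)\ge\bar u(K)-\epsilon/2$.

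Choose $g\in(0,M]$ with $g\le\min\{a_l,\E w_l-a_l\}$ for every bidder that is not null. Let $\nu=\min\{g/4,\epsilon/(4n)\}$ and $H=\nu/(1-\delta)$. Each bidder has a debt $D_l$, initially zero. In each round, set
\[
u_l=w_l\mathbf 1\{D_l\le0\},\qquad \delta D_l'=D_l+\xi_l,\qquad \xi_l=u_l-a_l-m_l .
\]
From the first round $\tau$ that starts with $\max_l|D_l|>H$, use pay-as-bid forever. Note that $|\xi_l|\le2M$. For $\delta$ near one, every round before $\tau$ satisfies
\begin{equation}\label{eq:int}
|D_l'-(D_l+\xi_l)|=(1-\delta)|D_l'|\le2\nu .
\end{equation}

\emph{Utilities.} Before $\tau$ we have $u_l=a_l+m_l+\delta D_l'-D_l$, and the debts telescope. By~\eqref{eq:score} and~\eqref{eq:int}, any strategy of $K$ earns at most
\[
\E\big[(1-\delta^\tau)a(K)+\delta^\tau(R_K+2n\nu)\big]\le a(K)+\big(R_K-\bar u(K)+\epsilon\big)_+ .
\]
Truthful bidding earns at least $a(K)-(M+\epsilon)\E\delta^\tau$. It remains to bound $\E\delta^\tau$ under truthful play.

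\emph{The stopping time.} Null bidders keep $D_l=0$. If $|D_l|>2M$, then $D_l+\xi_l$ has the sign of $D_l$, and the choice of $u_l$ gives $\E|D_l+\xi_l|\le|D_l|-g$. By~\eqref{eq:int}, the increment $|D_l'|-|D_l|$ then has mean at most $-g/2$ and absolute value at most $3M$.

Hoeffding's lemma states that $\E e^{\alpha X}\le\exp(\alpha\E X+\alpha^2b^2/8)$ when $X$ ranges over an interval of length $b$. With $\alpha=g/(9M^2)$, it gives $\E e^{\alpha|D_l'|}\le e^{\alpha|D_l|}$. If instead $|D_l|\le2M$, then $e^{\alpha|D_l'|}\le e^{5\alpha M}\le2$.

Thus $\sum_le^{\alpha|D_l|}$ starts at $n$ and grows by at most $2n$ per round in conditional expectation before $\tau$. Discounting and stopping at $\tau$ gives $e^{\alpha H}\E\delta^\tau\le3n/(1-\delta)$. The claim follows for any $0<c<\alpha\nu$. \QEDA

\section{Proof of Theorem~\ref{thm:cartel}}\label{app:cartel}

All constants depend only on $\kappa$. Put $\tau=\sqrt{\log n/n}$. Let $\pi$ be the truthful LMP utilities. They lie in the core~\cite{KK}, and $\pi(L)=f_L$ because the LMP payments sum to zero.

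Fix $K$ with $|K|=j=O(n\tau)$, and condition on its costs. Write $S_K=\sum_{l\in K}S_l$, and let $x^*$ be the truthful total dispatch of $K$. Let $p_0$ be the price that clears the market without $K$. Truthful clearing prices lie in $[-\kappa,\kappa]$, where $|S_l|\le2\kappa^2$.

The derivative $V'(x)$ is the price at which the others supply $-x$. Hence $V(0)=0$, $V'(0)=p_0$, and $1/(\kappa n)\le-V''\le2\kappa/n$. It follows that
\begin{equation}\label{eq:prem}
\Delta:=f_K(\CC)-\pi(K)=V(x^*)-V'(x^*)x^*\in\Big[\frac{(x^*)^2}{2\kappa n},\ \frac{\kappa(x^*)^2}n\Big].
\end{equation}
Since $x^*=S_K(V'(x^*))$ and $2\kappa^2j/n\le1$ for large $n$, the quantity $x^*$ lies between $S_K(p_0)/2$ and $S_K(p_0)$.

\medskip
(i) Let $\bar p$ solve $\E S_{-K}(\bar p)=0$, and let $\zeta$ be $-S_{-K}(\bar p)$ divided by its standard deviation. By~\eqref{eq:smooth}, $\sqrt n(p_0-\bar p)$ lies between $\zeta/C_0$ and $C_0\zeta$ for a constant $C_0$. The summands of $S_{-K}(\bar p)$ are independent and bounded, with variances bounded below. By the Berry-Esseen theorem, the distribution function of $\zeta$ is within $O(n^{-1/2})$ of the standard normal one.

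Let $\bar x=S_K(\bar p)$. By symmetry, assume $\bar x\ge0$. From~\eqref{eq:prem},
\begin{equation}\label{eq:prem2}
\E\Delta\le\frac{2\kappa}n\Big(\bar x^2+\frac{\kappa^2C_0^2j^2}n\Big).
\end{equation}
Fix any bids of $K$, and let $x$ be the resulting total dispatch. By strong convexity of $c_K$,
\[
X:=f_K(\CC)-y_K\ge\frac{(x-x^*)^2}{2\kappa j}+\max_{x'}\big(V(x')-b_K(x')\big).
\]
Both terms are nonnegative. We will show that $\E X\ge2\E\Delta$.

Suppose that $A,A'$ are events such that $0<2z\le x^*\le\bar z$ on $A$, and every value of $p_0$ on $A'$ exceeds every value on $A$ by at least $g\ge4\kappa\bar z/n$. We claim that
\begin{equation}\label{eq:rent}
\E X\ge\min\Big\{\Pr[A]\frac{z^2}{2\kappa j},\ \Pr[A']\frac{gz}2\Big\}.
\end{equation}
If $|x-x^*|\ge z$ throughout $A$, the first bound holds. Otherwise, some realization in $A$ has a dispatch $x_0\in[z,2\bar z]$. At that realization, $b_K(x_0)\le V(x_0)\le p_0x_0$. On $A'$ we then have $V(x_0)-b_K(x_0)\ge gx_0-\kappa x_0^2/n\ge gz/2$. This proves~\eqref{eq:rent}.

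\emph{Case $\bar x\ge2\kappa C_0j\tau$.} Take $A=\{-\sqrt{\log n}\le\zeta\le-\tfrac12\sqrt{\log n}\}$ and $A'=\{\zeta\ge0\}$. For large $n$, $\Pr[A]\ge n^{-1/4}$ and $\Pr[A']\ge1/3$. On $A$ we have $S_K(p_0)\in[\bar x/2,\bar x]$, so we take $z=\bar x/8$, $\bar z=\bar x$ and $g=\tau/(2C_0)$. Since $\bar x/n\le2\kappa^2c_1\tau$, a small $c_1$ ensures $g\ge288\kappa\bar x/n$. As $jn^{1/4}=o(n)$, inequality~\eqref{eq:rent} gives $\E X\ge6\kappa\bar x^2/n$. Meanwhile~\eqref{eq:prem2} gives $\E\Delta\le3\kappa\bar x^2/n$.

\emph{Case $\bar x<2\kappa C_0j\tau$.} Take $A=\{1\le\zeta\le2\}$ and $A'=\{\zeta\ge3C_0^2\}$. Both probabilities are bounded below. We can take $z=j/(4\kappa C_0\sqrt n)$, $\bar z=O(\log n)$ and $g=C_0/\sqrt n$. Then $\E X=\Omega(j/n)$, whereas $\E\Delta=O(j^2\log n/n^2)=o(j/n)$.

In both cases $\E\Delta>0$, because $x^*>0$ on $A$. Averaging over the costs of $K$ yields
\[
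R_K\le\E f_K-2\E\Delta=\E\pi(K)-\E\Delta<\E\pi(K).
\]
Since $\KK$ is finite and $\E\pi\in\UU$, we get $\mu>0$.

\medskip
(ii) The margin is nonincreasing in $k$, so let $k=\lceil c_2n\tau\rceil$. For $|K|=j\le k$, put $\tilde c=c_K-c_K(0)$ and
\[
\tilde f=\max_x\big(V(x)-\tilde c(x)\big)=f_K(\CC)+c_K(0).
\]
Then $0\le\tilde f\le2\kappa^3j$, and the maximizer satisfies $|x|\le2\kappa^2j$. In this range, changing the cost of one outsider changes $V'$ by $O(1/n)$. It therefore changes $\tilde f$ by at most $Cj/n$. McDiarmid's inequality~\cite{McD} bounds the probability of a downward deviation $r$ by $\exp(-2r^2/\sum_ib_i^2)$ when the $i$th independent variable changes the function by at most $b_i$. Conditionally on the costs of $K$, it gives $\Pr[\tilde f\le\E\tilde f-Cj\tau]\le1/n$.

Let $\phi=(\E\tilde f-Cj\tau)_+$. One member bids $\tilde c(x)+\phi\mathbf 1\{x\ne0\}$, and the others offer only $x=0$. These bids are admissible, and $y_K\ge-c_K(0)+\phi\mathbf 1\{\tilde f>\phi\}$. Averaging over the costs of $K$ and using~\eqref{eq:prem}, we obtain
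\[
R_K\ge\E f_K-C'j\tau\ge\E\pi(K)+\frac{(\E x^*)^2}{2\kappa n}-C'j\tau .
\]
Form at least $n/(2\kappa k)$ disjoint groups of $k$ bidders with $\E x_l^*\ge1/\kappa$, and leave the other bidders as singletons. Summing over this partition gives
\[
\sum_KR_K\ge\E f_L+\frac k{4\kappa^4}-C'n\tau .
\]
For $c_2>4\kappa^4C'$, this strictly exceeds $\E f_L$. Every $\bar u\in\UU$ has $\bar u(L)\le\E f_L$, so $\mu<0$. \QEDA

\section{Proofs of Theorem~\ref{thm:free} and Proposition~\ref{prop:unpred}}\label{app:free}

\emph{Proof of Theorem~\ref{thm:free}.} Put $h'=h+\gamma$. In a given round, let $A,Y,u,A'$ be the sums of the quantities in~\eqref{eq:ledger} over the bidder's identities. Let $F$ be the joint marginal contribution of these identities. Applying~\eqref{eq:comp} to the identities with $Y_k>0$ gives
\[
u+\delta A'=Y\le(A+F-h')_+ .
\]
We may ignore strategies that incur an infinite cost with positive probability. The argument for~\eqref{eq:vcg} gives $y+F\le v$. Thus $X=v-y_+$ lies in $[0,M]$, and
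\begin{equation}\label{eq:Y}
Y\le(A+X-h')_++y_- .
\end{equation}

Let $\Psi(a)=e^{-\alpha a}/\alpha$ and $G(a)=a+\Psi(a)$. The function $G$ is minimized at $0$, and it is nondecreasing and $1$-Lipschitz on $\R_+$. If $u>0$, some identity has a full balance, so $A'\ge H$. If $u=0$, then $A'\ge Y$. In both cases $u+\delta G(A')\le G(Y)+\Psi(H)$. With~\eqref{eq:Y}, this gives
\begin{align*}
y+u+\delta G(A')&\le y_++G(A+X-h')+\Psi(H)\\
&=v-h'+A+\Psi(A)e^{-\alpha(X-h')}+\Psi(H).
\end{align*}
We have $e^{-\alpha X}\le1-\alpha X(1-\alpha M/2)$ and $1-\alpha M/2=h'/(h+2\gamma)$. By~\eqref{eq:unpred}, the conditional mean of $e^{-\alpha X}$ is at most $1-\alpha h'\le e^{-\alpha h'}$. Therefore, given the past,
\[
\E[y+u+\delta G(A')]\le\E v-h'+G(A)+\Psi(H).
\]
Sum with weights $(1-\delta)\delta^s$ and use $G\ge0$. From the initial balance $A$, every strategy earns at most
\[
(1-\delta)\Big[A+\sum_s\delta^s(\E v_s-h')\Big]+(1-\delta)\Psi(A)+\Psi(H).
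\]
Truthful bidding with one identity satisfies $u+\delta A'\ge A+v-h'$, with bounded balances. It therefore earns at least the first term. \QEDA

\medskip
\emph{Proof of Proposition~\ref{prop:unpred}.} Condition on the past and the generator's information. Let $c$ be its cost and $b$ its merged bid, and write $\pi=\pi_s$, $X=v-y_+\ge0$ and $e=h/4$. Let $\lambda_1$ and $\lambda_2$ be the median and the upper quartile of $\lambda$. The event $E=\{\lambda_1\le\lambda\le\lambda_2\}$ has probability $1/4$. By~\eqref{eq:lin}, $v\ge\pi-e$ on $E$.

If $y\le\pi/2+e$ throughout $E$, then $\E X\ge\pi/8-e/2$.

Otherwise, some realization in $E$ has a dispatch $x_0\in[0,q]$ with $b(x_0)-c(x_0)>\pi/2+e$. At that realization, $b(x_0)\le V(x_0)\le\lambda_2x_0+e$. Since $c\ge0$, this gives $x_0\ge\pi/(2P)$. In every realization, both $v$ and $v-y$ are at least $V(x_0)-b(x_0)$. Hence $X\ge(\lambda-\lambda_2)x_0-2e$. The density bound implies $\E(\lambda-\lambda_2)_+\ge\sigma/32$. Integrating over $\{\lambda>\lambda_2\}$ yields $\E X\ge\sigma\pi/(64P)-e/2$.

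Since $\sigma\le2P$, the last bound holds in both cases. Taking the expectation given the earlier rounds, we get $\E X\ge200h/64-h/8=3h$. \QEDA

\end{document}
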